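# A Single Mixed-Integer Linear Program Solves the Flexibility Index Problem of Quadratic Systems with Linear Controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider inequalities that are quadratic in the uncertain parameters and linear, with constant coefficients, in the controls. Jiang, Chen and Grossmann computed their flexibility index for a hyperrectangle by a finite sequence of mixed-integer linear programs (MILPs), assuming non-negative Hessian diagonals. We remove the sign condition and the iteration. For arbitrary Hessians, a bounded polyhedral uncertainty set and a feasible nominal point, the exact index follows by the quadratic formula from any exactly optimal solution of one MILP with indicator constraints. The numbers of variables and constraints are polynomial in the dimensions and independent of the magnitude and precision of the data. For a hyperrectangle and rational polynomial constraints of fixed degree that are convex in each parameter separately, a constant number of MILPs suffices. These results concern the number and size of the MILPs, not their solution time.

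**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, quadratic systems, nonvertex critical points, exact linearization

## Introduction

The flexibility index of Swaney and Grossmann<sup>1</sup> measures how far the uncertain parameters of a process can move before no adjustment of the controls restores feasibility. For a fixed design, let the process be described by

$$f_j(z,\theta)\le 0,\qquad j=1,\dots,m, \tag{1}$$

with controls $z\in\mathbb R^{n_z}$ and parameters $\theta\in\mathbb R^n$. Let $R$ be the set of $\theta$ for which some $z$ satisfies Eq. (1). If $T(\delta)$ is the expected uncertainty set scaled by $\delta$ about the nominal point, the index is

$$F=\sup\{\delta\ge0: T(\delta)\subseteq R\}. \tag{2}$$

For linear systems, $F$ is given by one MILP, through the active-set method<sup>2</sup> or through duality.<sup>3</sup> For nonlinear systems the active-set model is a mixed-integer nonlinear program. Other approaches include global optimization to a tolerance,<sup>4</sup> parametric programming<sup>5</sup> and quantifier elimination.<sup>6</sup> Recent work addresses data-driven uncertainty sets<sup>7</sup> and the composition of parametric solutions.<sup>8</sup>

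The closest result is due to Jiang, Chen and Grossmann.<sup>9</sup> They treat quadratic systems over a hyperrectangle when all Hessian diagonals are non-negative, which guarantees a vertex solution. Their algorithm alternates between a nonlinear program and an MILP. Their Proposition 6 proves termination because no vertex is visited twice, which allows $2^n$ iterations. An example below attains this number.

Our main result, Proposition 7, is that **one MILP suffices, whatever the Hessians and for any bounded polyhedral uncertainty set**. The controls must enter linearly with constant coefficients, and the nominal point must be feasible, as in Ref. 9. The critical point may lie on a face of any dimension. To our knowledge, a single exact MILP of this kind was not known even for the class of Ref. 9. Bisection, or a binary expansion of $\delta$, needs more solves or more variables as the precision grows. For a hyperrectangle, our model has $5m+10n+13$ binary variables for all data.

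Several ingredients are borrowed. Linearizing a quadratic objective through its stationarity conditions goes back to Giannessi and Tomasin, and underlies the MILP of Xia, Vera and Zuluaga for a single quadratic program.<sup>10</sup> The choice of a smallest optimal face follows Vavasis.<sup>11</sup> Our treatment of products combines binary linearization<sup>12</sup> with the multiplication of linear equations by a variable.<sup>13</sup> Wei et al.<sup>14</sup> also represent inverses of selected submatrices in an MILP. The use of pairwise crossing points comes from Megiddo's parametric search.<sup>15</sup> The main new step is an exchange property (Proposition 6), by which minimizing a rational upper bound identifies the smallest of exponentially many quadratic roots.

The next section states the problem. We then develop the algorithm, extend it to polynomial systems, and give two examples. The longer proofs are in the appendices.

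## Problem statement

Translate the nominal point to the origin and assume $0\in R$. The constraints are

$$f_j=g_j(\theta)+b_j^Tz\le0,\qquad g_j(\theta)=\theta^TQ_j\theta+a_j^T\theta+c_j, \tag{3}$$

where the $Q_j$ are arbitrary symmetric matrices. The uncertainty set is

$$T(\delta)=\{\theta:G\theta\le\delta\Delta\}, \tag{4}$$

where $G$ has rows $G_1,\dots,G_k$, $\Delta\ge0$, and $T(1)$ is bounded. A hyperrectangle has $k=2n$.

Define

$$\Lambda=\Big\{\lambda\ge0:\sum_j\lambda_jb_j=0,\ \sum_j\lambda_j=1\Big\}.$$

Write $g_\lambda=\sum_j\lambda_jg_j$, and likewise $Q_\lambda,a_\lambda,c_\lambda$. By Farkas' lemma, $\theta\notin R$ exactly when $g_\lambda(\theta)>0$ for some vertex $\lambda$ of $\Lambda$. Hence $R$ is closed, and $T(F)\subseteq R$ if $F<\infty$. For $\delta\ge0$ we obtain

$$\delta>F\iff \max_{\theta\in T(\delta)}g_\lambda(\theta)>0\ \text{ for some vertex }\lambda\text{ of }\Lambda. \tag{5}$$

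If $\Lambda$ is empty, then $F=\infty$. Otherwise, delete dependent equations and write $\Lambda=\{\lambda\ge0:E\lambda=e\}$, where $E$ has full row rank $n_E\le\min(m,n_z+1)$.

## New algorithm for the flexibility index problem

### Basic idea

Fixing a vertex of $\Lambda$ and a face of $T(\delta)$ leaves one quadratic polynomial in $\delta$. A finite index is a root of one of these polynomials. It can be irrational, so it need not be the optimal value of any rational MILP. An optimal *solution* can nevertheless identify the right polynomial.

The master problem chooses a polynomial and a trial point to the right of its root. It minimizes the result of one Newton or secant step from that point. If the trial points include suitable crossing points of pairs of polynomials, a polynomial with the wrong root is never optimal.

### Subproblem

Let $y\in\{0,1\}^m$ select a basis of $E$ whose basic solution $\lambda$ is non-negative. Every vertex of $\Lambda$ arises in this way. Let $x\in\{0,1\}^k$ select the rows $N=\{i:x_i=1\}$ of $G$. For scalar inputs $(p,q)$, consider the following linear system in $(w,\mu)$:

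$$2Q_\lambda w+pa_\lambda=G^T\mu,\qquad G_iw=q\Delta_i\ \ (i\in N),\qquad \mu_i=0\ \ (i\notin N). \tag{S}$$

Its outputs are $o_1=2pc_\lambda+a_\lambda^Tw$ and $o_2=\Delta^T\mu$. We call $\omega=(y,x)$ a *configuration* if (S) is solvable for the inputs $(1,0)$ and $(0,1)$, and therefore for all inputs.

**Proposition 1.** For each configuration there are numbers $\alpha,\beta,\gamma$ such that every solution of (S) satisfies

$$o_1=2\alpha p+\beta q,\qquad o_2=\beta p+2\gamma q. \tag{6}$$

For the input $(1,\delta)$, every solution satisfies $g_\lambda(w)=h_\omega(\delta):=\alpha+\beta\delta+\gamma\delta^2$.

*Proof.* Take two solutions with arbitrary inputs, and mark the second by tildes. Since $\tilde q\Delta^T\mu=\tilde w^TG^T\mu$,

$$\tilde po_1+\tilde qo_2=2p\tilde pc_\lambda+\tilde pa_\lambda^Tw+pa_\lambda^T\tilde w+2\tilde w^TQ_\lambda w=p\tilde o_1+q\tilde o_2. \tag{7}$$

The second equality follows from the symmetry of the middle expression. Fix solutions for $(1,0)$ and $(0,1)$. By Eq. (7), their outputs have the form $(2\alpha,\beta)$ and $(\beta,2\gamma)$. Pairing any solution with these two gives Eq. (6). Pairing a solution for $(1,\delta)$ with itself gives $2h_\omega(\delta)=2g_\lambda(w)$. ■

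Let $I_\omega$ be the set of $\delta\ge0$ for which (S), with input $(1,\delta)$, has a solution with $w\in T(\delta)$. As a projection of a polyhedron, it is a closed interval, possibly empty. By Eq. (5),

$$\delta\in I_\omega\ \text{ and }\ h_\omega(\delta)>0\quad\Longrightarrow\quad\delta>F. \tag{8}$$

Call $(y,x)$ *regular* if the rows of $G_N$ are independent and $Q_\lambda$ is negative definite on $\ker G_N$. Then (S) is uniquely solvable, so $(y,x)$ is a configuration. For every real $\delta$, the solution $w(\delta)$ for the input $(1,\delta)$ is the unique maximizer of $g_\lambda$ subject to $G_Nw=\delta\Delta_N$.

**Proposition 2.** If $\delta>F$, some regular configuration has $\delta\in I_\omega$ and $h_\omega(\delta)>0$.

*Proof.* Choose $\lambda$ by Eq. (5). Among the maximizers of $g_\lambda$ on $T(\delta)$, take one, $\theta$, with the most active rows. Let $N$ be a maximal independent subset of these rows.

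For $v\in\ker G_N$, the point $\theta+tv$ lies in $T(\delta)$ for small $|t|$. Thus $\nabla g_\lambda(\theta)^Tv=0$ and $v^TQ_\lambda v\le0$. If $v\ne0$ and $v^TQ_\lambda v=0$, then $g_\lambda$ is constant on this line. Since $T(\delta)$ is bounded, moving along the line activates another row, a contradiction.

The pair is therefore regular. The gradient lies in the row space of $G_N$, so $w(\delta)=\theta$. ■

### Master problem

Let the finite set $V$ of *trial points* consist of all defined values of

$$\begin{gathered}
v_1=0,\qquad v_2=-\frac{\beta}{2\gamma},\qquad v_3=-\frac{\beta-\tilde\beta}{2(\gamma-\tilde\gamma)},\\
v_4=-\frac{\alpha\tilde\gamma-\tilde\alpha\gamma}{\beta\tilde\gamma-\tilde\beta\gamma},\qquad v_5=1-\frac\alpha\beta,\qquad v_6=1+\frac{\beta^2-2\alpha\gamma}{\gamma^2},
\end{gathered} \tag{9}$$

as $\omega,\tilde\omega$ range over all configurations. For $h(\delta)=\alpha+\beta\delta+\gamma\delta^2$, define

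$$P(\delta)=\delta-\frac{h(\delta)}{\kappa(\delta)},\qquad
\kappa(\delta)=\begin{cases}\beta+2\gamma\delta,&\gamma>0,\\ \beta+\gamma\delta,&\gamma\le0.\end{cases} \tag{10}$$

This is a Newton step when $\gamma>0$. Otherwise it is a secant step based on the points $0$ and $\delta$.

**Proposition 3.** Suppose $0\le r<L$, $h(r)=0$, and $h>0$ on $(r,L]$. On this interval $\kappa>0$, $P$ is nondecreasing, and $r\le P(\delta)<\delta$.

*Proof.* We have $h(\delta)=(\delta-r)(\beta+\gamma\delta+\gamma r)$ and $0<\beta+\gamma\delta+\gamma r\le\kappa(\delta)$. This gives the bounds. If $\gamma>0$, then $P'=2\gamma h/\kappa^2>0$. If $\gamma\le0$, then $P=-\alpha/\kappa$. Here $\alpha\le0$ because $P\ge0$, and $\kappa$ is nonincreasing. ■

The master problem is

$$\begin{aligned}
\min_{\omega,\ell,L}\quad&P_\omega(L)\\
\text{s.t.}\quad&\ell,L\in V\cap I_\omega,\qquad \ell\le L,\\
&h_\omega(\ell)\le0<h_\omega(L).
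\end{aligned} \tag{M}$$

For a feasible triple, let $r$ be the largest zero of $h_\omega$ in $[\ell,L]$. Then $h_\omega>0$ on $(r,L]$, so the objective is defined by Proposition 3. Since $h_\omega'(r)\ge0$,

$$r=\frac{-\beta+\sqrt{\beta^2-4\alpha\gamma}}{2\gamma}\quad(\gamma\ne0),\qquad r=-\frac\alpha\beta\quad(\gamma=0). \tag{11}$$

An *indicator constraint* is a linear constraint imposed only when a given binary variable has a given value.

**Proposition 4.** Problem (M) is equivalent to an MILP with $5(m+k)+13$ binary variables and $O(m(n+n_z)+k)$ continuous variables and linear or indicator constraints.

*Proof.* We construct the model in four steps.

*(a) The basis.* With a continuous $m\times n_E$ matrix $X$, impose

$$\sum_jy_j=n_E,\qquad EX=I,\qquad Xe\ge0,\qquad y_j=0\Rightarrow X_{j\cdot}=0. \tag{12}$$

This is solvable exactly when $y$ selects a feasible basis, and then $\lambda=Xe$. For any continuous variable $t$, the constraints

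$$E\pi=te,\qquad y_j=0\Rightarrow\pi_j=0 \tag{13}$$

have the unique solution $\pi=t\lambda$.

*(b) The subproblem.* The only products in (S) and its outputs are $p\lambda,w_1\lambda,\dots,w_n\lambda$. They are represented exactly by $n+1$ copies of Eq. (13). The conditions involving $N$ are indicator constraints on $x$. One copy of (S) thus needs $O(mn+k)$ variables and constraints, and no binaries besides $(y,x)$.

Two copies, with inputs $(1,0)$ and $(0,1)$, force $\omega$ to be a configuration. A copy with input $(1,\delta)$, together with $Gw\le\delta\Delta$ and $\delta\ge0$, expresses $\delta\in I_\omega$.

*(c) Arithmetic.* Call a function $\varphi$ of the binary variables a *factor* if it has a *block*. A block is a system of linear and indicator constraints with a continuous input $t$ and output $\bar t$ which, for every allowed binary assignment, is solvable exactly when $\bar t=\varphi t$.

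Constants and binary variables are factors. So are $\alpha,\beta,\gamma$, by Eq. (6) with the inputs $(t,0)$ and $(0,t)$. Sums of factors are obtained by sharing an input and adding the outputs. Products are obtained by chaining blocks. Conditions on a factor are imposed through a separate copy of its block:

| Condition | Constraints on the block |
|---|---|
| $\varphi\ge0$ | $t=1,\ \bar t\ge0$ |
| $\varphi\ne0$ | $\bar t=1$ |
| $\varphi>0$ | $\bar t=1,\ t\ge0$ |

Once $\varphi\ne0$ is imposed, exchanging input and output gives a block for $1/\varphi$. The value of a factor is its output at $t=1$. None of these operations adds a binary variable.

*(d) Assembly.* Use five configurations: $\omega$, a pair for $\ell$, and a pair for $L$. Write each $v_i$ as a quotient $A_i/B_i$ of polynomials, using the denominators in Eq. (9) and $B_1=1$. For each pair, introduce six binaries $\xi_i$ with sum one and impose $\sum_i\xi_iB_i\ne0$. The factor $\sum_i\xi_iA_i/\sum_i\xi_iB_i$ then ranges exactly over $V$.

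One more binary $\eta$, with $(2\eta-1)\gamma\ge0$, gives $\kappa(L)=\beta+(1+\eta)\gamma L$. Requiring $\kappa(L)\neq0$ excludes no feasible triple, by Proposition 3. Membership in $I_\omega$ is covered by (b). The objective and the other constraints of (M) are fixed rational expressions in factors, so they need a constant number of blocks. The counts follow. ■

Indicator constraints can be replaced by big-M constraints. For fixed binaries, the feasible set is a polyhedron on which the objective is constant. There are finitely many such polyhedra, so some common bound on the continuous variables retains a point of each nonempty one. For rational data, scale the constraints to integer entries of magnitude at most $C$. With $K$ continuous variables, Cramer's rule gives the valid bound $K!\,C^K$, which has polynomial bit length.

### Properties of the master problem

The first property says that the trial points bracket the index.

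**Proposition 5.** If $F<\infty$, there are a configuration $\omega^*$ and points $\ell^*,u\in V\cap I_{\omega^*}$ such that

$$\ell^*\le F<u,\qquad h_{\omega^*}(\ell^*)\le0,\qquad h_{\omega^*}(F)=0,\qquad h_{\omega^*}>0\ \text{ on }(F,u].$$

*Proof.* See Appendix A.

The second says that a smaller root can always be turned into a smaller objective value, however close the two roots are.

**Proposition 6.** Let $h_1,h_2$ be polynomials of degree at most two, with steps $P_1,P_2$ given by Eq. (10). Suppose $h_i(r_i)=0$, where $0\le r_1<r_2$. Suppose also that $h_1>0$ on $(r_1,u]$ and $h_2>0$ on $(r_2,L]$, with $u>r_1$ and $L>r_2$. Then

$$P_1(\hat L)<P_2(L)$$

for some $\hat L\in(r_1,u]$ that is one of $u$, $L$, the point $v_2$ of $h_2$, or the point $v_4$ of $(h_1,h_2)$.

*Proof.* See Appendix B.

### Algorithm

Step 1: If $\Lambda$ is empty, return $F=\infty$. Otherwise form $E$ and $e$.

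Step 2: Solve the MILP of Proposition 4 to exact optimality. If it is infeasible, return $F=\infty$.

Step 3: Return the number $r$ given by Eq. (11) for the optimal configuration.

**Proposition 7 (main result).** For every system (3) with a feasible nominal point and every bounded uncertainty set (4), the algorithm returns the exact flexibility index. It solves at most one MILP, with $5(m+k)+13$ binary variables and $O(m(n+n_z)+k)$ continuous variables and constraints. If $F<\infty$, every optimal solution also yields a critical point.

*Proof.* For any feasible triple of (M), the interval $(r,L]$ lies in $I_\omega$ and $h_\omega$ is positive on it. Equation (8) gives $r\ge F$, so $F$ is finite. Conversely, if $F$ is finite, the triple $(\omega^*,\ell^*,u)$ of Proposition 5 is feasible. This justifies Step 2. A feasible (M) has an optimum because there are finitely many triples.

Suppose an optimal triple $(\omega,\ell,L)$ has $r>F$. Apply Proposition 6 with $h_1=h_{\omega^*}$, $r_1=F$, $h_2=h_\omega$ and $r_2=r$. It gives $\hat L\in V\cap(F,u]$ with $P_{\omega^*}(\hat L)<P_\omega(L)$. The triple $(\omega^*,\ell^*,\hat L)$ is feasible, which contradicts optimality. Hence $r=F$.

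The MILP supplies solutions of (S) for $(1,\ell)$ and $(1,L)$, lying in $T(\ell)$ and $T(L)$. Linear interpolation gives solutions $w(\delta)\in T(\delta)$ for $\ell\le\delta\le L$. For $\delta>F$ we have $g_\lambda(w(\delta))=h_\omega(\delta)>0$. Thus $w(F)\in T(F)\subseteq R$ is a limit of infeasible points, and is a critical point. ■

### Extension to polynomial systems

The sign condition of Ref. 9 says that each $g_j$ is convex in each parameter separately. Under this condition, higher degrees can also be handled.

**Proposition 8.** Fix $d$. In Eq. (3), let the $g_j$ instead be polynomials of degree at most $d$ that are convex in each parameter separately. Assume rational data, a feasible nominal point and a hyperrectangle. Then $F$ can be computed exactly, as an algebraic number or $\infty$, with fewer than $10^d$ MILPs. Each has $O_d(m+n)$ binary variables, and its numbers of continuous variables and constraints are polynomial in $m$ and $n$.

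*Proof.* See Appendix C.

## Numerical examples

Both examples are solved analytically.

### Nonvertex critical point

Let $T(\delta)=[-\delta,\delta]^2$ and

$$f_1=z+\theta_2^2-3\le0,\qquad f_2=-z-4\theta_1^2+2\theta_1\theta_2+2\theta_1\le0.$$

The only multiplier is $\lambda=(1/2,1/2)$, and

$$2g_\lambda=-4\Big(\theta_1-\frac{\theta_2+1}{4}\Big)^2+\frac{5\theta_2^2+2\theta_2-11}{4}.$$

At every vertex of $T(\delta)$, $2g_\lambda\le-\delta^2+2\delta-3<0$. A vertex method would therefore report unlimited flexibility.

The face $\theta_2=\delta$ gives $h_\omega=(5\delta^2+2\delta-11)/8$ and $I_\omega=[1/3,\infty)$. The displayed identity shows that $g_\lambda\le h_\omega(\delta)$ throughout $T(\delta)$. Hence $F=(2\sqrt{14}-1)/5\approx1.297$, with critical point $((F+1)/4,F)$.

### Worst case of the iterative algorithm

Let $T(\delta)=[-\delta,\delta]^n$, and list the sign vectors as $s_1,\dots,s_m$, where $m=2^n$. For small $\varepsilon>0$, set $r_j=1+\varepsilon^j$ and take the convex constraints

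$$f_j=\frac{s_j^T\theta}{n}-r_j+\frac1j\Big(\frac{\theta^T\theta}{n}-r_j^2\Big)\le0,\qquad j=1,\dots,m.$$

With upper bound $U\le r_1$, the master problem of Ref. 9 replaces every $\theta_i^2$ by $U^2$. Since $s_j^Ts_l/n\le1-2/n$ for $j\ne l$, only constraint $l$ can bind along $s_l$ for $\delta\le r_1$, before or after this replacement. The subproblem value along $s_l$ is therefore $r_l$, and the master value is

$$\min\{U,\ r_l-(U^2-r_l^2)/l\}.$$

For $U=r_{j-1}$, this equals $U$ when $l<j$, and $1-2\varepsilon^{j-1}/l+O(\varepsilon^j)$ when $l\ge j$. Its unique minimizer is $l=j$. Started from $s_1$ with zero stopping tolerance, that algorithm solves $m=2^n$ master problems. The present algorithm solves one.

## Conclusions

For quadratic systems with constant linear control coefficients, a feasible nominal point and bounded polyhedral uncertainty, one MILP determines the exact flexibility index. No vertex property is needed. For separately convex rational polynomials of fixed degree over a hyperrectangle, a constant number of MILPs suffices.

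The new master problem has more binary variables than the $n$ used in Ref. 9, and its big-M constants can be large. The guarantee assumes exact optimization. No solver experiments were carried out, so its practical speed remains to be tested.

## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31:621-630.
2. Grossmann IE, Floudas CA. Active constraint strategy for flexibility analysis in chemical processes. *Comput Chem Eng.* 1987;11:675-693.
3. Zhang Q, Lima RM, Grossmann IE. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62:3109-3123.
4. Floudas CA, Gümüş ZH, Ierapetritou MG. Global optimization in design under uncertainty: feasibility test and flexibility index problems. *Ind Eng Chem Res.* 2001;40:4267-4282.
5. Bansal V, Perkins JD, Pistikopoulos EN. Flexibility analysis and design using a parametric programming framework. *AIChE J.* 2002;48:2851-2868.
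6. Zhao F, Chen X. Analytical and triangular solutions to operational flexibility analysis using quantifier elimination. *AIChE J.* 2018;64.
7. Wedemeyer M, Cramer E, Mitsos A, Dahmen M. Data-driven conditional flexibility index. arXiv:2601.16028.
8. Kucherenko S, Pistikopoulos S, Lamakani L. R-function representation and composition for flexibility analysis and robust design spaces. arXiv:2611.12596.
9. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64.
10. Xia W, Vera JC, Zuluaga LF. Globally solving non-convex quadratic programs via linear integer programming techniques. arXiv:1511.02423.
11. Vavasis SA. Quadratic programming is in NP. *Inf Process Lett.* 1990;36:73-77.
12. Glover F. Improved linear integer programming formulations of nonlinear integer problems. *Manage Sci.* 1975;22:455-460.
13. Liberti L. Linearity embedded in nonconvex programs. *J Global Optim.* 2005;33:157-196.
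14. Wei L, Atamtürk A, Gómez A, Küçükyavuz S. On the convex hull of convex quadratic optimization problems with indicators. arXiv:2201.00387.
15. Megiddo N. Combinatorial optimization with rational objective functions. *Math Oper Res.* 1979;4:414-424.
16. Bochnak J, Coste M, Roy M-F. *Real Algebraic Geometry.* Springer; 1998.

## Appendix A: Proof of Proposition 5

There are finitely many configurations. By Proposition 2, one regular configuration $\omega^*$ has $\delta\in I_{\omega^*}$ and $h(\delta)>0$ along a sequence decreasing strictly to $F$, where $h=h_{\omega^*}$. Thus $F\in I_{\omega^*}$ and $h(F)\ge0$. Equation (8) forces $h(F)=0$. Being a nonzero polynomial, $h$ is positive immediately to the right of $F$.

Let $\delta_0\le F<\delta_1\le\infty$ be the endpoints of $I_{\omega^*}$. We claim that each finite endpoint $\bar\delta$ belongs to $V$. This is clear if $\bar\delta=0$. Otherwise, some affine slack

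$$\tau_i(\delta)=\delta\Delta_i-G_iw(\delta)$$

is nonconstant and vanishes at $\bar\delta>0$. If $G_i$ were spanned by the rows of $G_N$, this slack would be a multiple of $\delta$, which is impossible. Adding $i$ to $N$ therefore gives another regular configuration $\tilde\omega$.

The polynomials $h$ and $h_{\tilde\omega}$ are maxima of $g_\lambda$ over nested affine spaces. So $h-h_{\tilde\omega}\ge0$ on $\mathbb R$. By uniqueness of the maximizer, equality holds exactly when $\tau_i(\delta)=0$. The difference is thus a positive multiple of $(\delta-\bar\delta)^2$, and $\bar\delta=v_3$. This proves the claim.

We now choose the bracket, evaluating Eq. (9) at $\omega^*$.

- If $\gamma>0$, then $F$ is the larger root, possibly double. With $\bar F$ the other root, $v_2\le F<1+F^2+\bar F^2=v_6$. Take $\ell^*=\max(\delta_0,v_2)$ and $u=\min(\delta_1,v_6)$.
- If $\gamma=0$, then $\beta>0$ and $v_5=F+1$. Take $\ell^*=\delta_0$ and $u=\min(\delta_1,v_5)$.
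- If $\gamma<0$, then $F$ is the smaller of two distinct roots, so $F<v_2$. Take $\ell^*=\delta_0$ and $u=\min(\delta_1,v_2)$.

In each case $h(\ell^*)\le0$ and $h>0$ on $(F,u]$. ■

## Appendix B: Proof of Proposition 6

Write $h_i=\alpha_i+\beta_i\delta+\gamma_i\delta^2$. By Proposition 3, every $\hat L\in(r_1,\min(u,r_2)]$ satisfies

$$P_1(\hat L)<\hat L\le r_2\le P_2(L). \tag{B1}$$

We first make three reductions.

- If $u\le r_2$, take $\hat L=u$. Hence assume $u>r_2$, so that $h_1(r_2)>0$.
- If $\gamma_2>0$, the point $v_2$ of $h_2$ is at most $r_2$. If it exceeds $r_1$, use it in Eq. (B1). Otherwise $h_2$ increases strictly on $[r_1,r_2]$. If $\gamma_2\le0$, then $h_2$ is concave and positive just after $r_2$, so it is negative before $r_2$. Hence assume $h_2(r_1)<0$.
- If $\gamma_1=0$, or if $\gamma_1<0$ and $\alpha_1=0$, then $P_1=-\alpha_1/(\beta_1+\gamma_1\delta)$ is constant. By Proposition 3 the constant is $r_1$, and $\hat L=u$ works. Hence exclude these cases.

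The function $\Gamma=\gamma_2h_1-\gamma_1h_2$ is affine. When it is nonconstant, its zero is $v_4$.

*Case 1: $\gamma_1\gamma_2\le0$.* The function $|\gamma_2|h_1+|\gamma_1|h_2$ equals $\Gamma$ or $-\Gamma$. It is negative at $r_1$ and non-negative at $r_2$. Thus $v_4\in(r_1,r_2]$, and Eq. (B1) applies.

For the other cases, put $U=\min(u,L)>r_2$. Since $P_2$ is nondecreasing, it suffices to find $\hat L\in\{U,v_4\}\cap(r_2,U]$ with $P_1(\hat L)<P_2(\hat L)$.

*Case 2: $\gamma_1,\gamma_2>0$.* Here $\Gamma(r_2)>0$. Take $\hat L=U$ if $\Gamma(U)\ge0$, and $\hat L=v_4\in(r_2,U)$ otherwise. Then $\Gamma>0$ on $[r_2,\hat L)$. The function $W=h_1h_2'-h_2h_1'$ satisfies

$$W(r_2)=h_1(r_2)h_2'(r_2)\ge0,\qquad W'=2\Gamma.$$

Hence $W(\hat L)>0$. Both derivatives are positive at $\hat L$, so $h_1/h_1'>h_2/h_2'$ there. This is the required inequality.

*Case 3: $\gamma_1,\gamma_2<0$.* We have $\alpha_1<0$ by Proposition 3 and the third reduction. Also $\alpha_2<0$, because $P_2\ge r_2>0$. The function

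$$D(\delta)=\frac{\beta_1+\gamma_1\delta}{-\alpha_1}-\frac{\beta_2+\gamma_2\delta}{-\alpha_2}$$

is affine and equals $1/P_1-1/P_2$ on $(r_2,U]$, where both steps are positive. Moreover, $D(r_2)=1/P_1(r_2)-1/r_2>0$. If $D(U)>0$, take $\hat L=U$.

Otherwise $D$ has a zero $\sigma\in(r_2,U]$ and is positive on $[r_2,\sigma)$. Put $\hat L=P_1(\sigma)=P_2(\sigma)$, which lies in $[r_2,\sigma)$ by Proposition 3. Then

$$\alpha_i+\beta_i\hat L+\gamma_i\sigma\hat L=0,\qquad i=1,2.$$

Eliminating $\sigma\hat L$ gives $\Gamma(\hat L)=0$. Since $\Gamma(r_2)=\gamma_2h_1(r_2)\ne0$, we obtain $\hat L=v_4$ and $\hat L>r_2$. Finally, $D(\hat L)>0$ gives $P_1(\hat L)<P_2(\hat L)$. ■

## Appendix C: Proof of Proposition 8

We use the Tarski–Seidenberg theorem:<sup>16</sup> a first-order formula over the reals with rational coefficients is equivalent to a computable Boolean combination of sign conditions on rational polynomials.

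Any fixed formula of this kind can be imposed on factors, using a bounded number of blocks and binaries. Indeed, the sign of a polynomial $\varphi$ in the factors is recorded by binaries satisfying

$$\xi_++\xi_0+\xi_-=1,\qquad(\xi_+-\xi_-)\varphi+\xi_0>0,\qquad\xi_0\varphi=0.$$

Unwanted sign patterns are then excluded by linear inequalities in these binaries.

The next claim lowers the degree through derivatives and differences, in the manner of Hörmander's proof of that theorem.<sup>16</sup>

**Claim.** Let a rational system of linear and indicator constraints have feasible binary assignments $\omega$ and a vector of factors $\chi(\omega)$. Let $Z$ be a semialgebraic set defined over $\mathbb Q$. Let $H(\chi,\delta)$ be a rational polynomial of degree at most $d$ in $\delta$. Suppose that, for every $(\chi,\delta)\in Z$, the polynomial $H(\chi,\cdot)$ is nonzero and vanishes at $\delta$.

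Then the least, or greatest, $\delta$ with $(\chi(\omega),\delta)\in Z$ for some $\omega$ can be found together with $\omega$, or shown not to exist, using fewer than $10^d$ MILPs. Each uses a number of system copies, blocks and additional binaries bounded in terms of $Z$ and $H$.

*Proof of the claim.* The substitution $\delta\mapsto-\delta$ reduces the greatest value to the least. We use induction on $d$, with $t_d$ denoting the number of MILPs. For $d=0$ the set $Z$ is empty, so $t_0=0$.

Let $H_d(\chi)$ be the coefficient of $\delta^d$. The part of $Z$ with $H_d=0$ is handled by induction, after deleting that term. So is the part with $H_d\ne0$ and $\partial H/\partial\delta=0$, using the derivative.

Split the remainder into two parts $Z_\epsilon$, where $\epsilon=\pm1$ is the sign of $(\partial H/\partial\delta)/H_d$. Fix $\epsilon$. For assignments with $H_d\ne0$, put

$$h_\omega=\epsilon H(\chi(\omega),\cdot)/H_d(\chi(\omega)).$$

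Call $r$ an *admissible root* of $\omega$ if $(\chi(\omega),r)\in Z_\epsilon$. Such a root has $h_\omega'(r)>0$. Let $\mathcal W$ be the finite set of real roots of all derivatives $h_\omega'$ and all nonzero differences $h_\omega-h_{\tilde\omega}$. These polynomials have degree less than $d$. Proceed as follows.

1. Find the least $U\in\mathcal W$ that exceeds some admissible root, with $U=\infty$ if there is none. This is a first-order condition on at most three copies of the system. Two inductive calls suffice, one for derivatives and one for differences.
2. Find the greatest $U^-\in\mathcal W$ below $U$, with $U^-=-\infty$ if there is none. This takes two more calls. A finite $U$ is specified by its position among the roots of a known rational polynomial, whose coefficients are treated as constant factors.
3. Choose a rational $v\in(U^-,U)$. With one MILP, maximize $h_\omega(v)$ over assignments having an admissible root below $U$.

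The last MILP is infeasible exactly when there is no admissible root. Otherwise let $r^*$ be the least one, belonging to $\omega^*$. Then $U^-\le r^*<U$, and $(U^-,U)$ contains no point of $\mathcal W$. Hence $h_{\omega^*}$ increases strictly on $[r^*,U)$.

If $\omega$ has an admissible root $r\in(r^*,U)$, then $h_{\omega^*}(r)>0=h_\omega(r)$. The difference keeps its sign on $(U^-,U)$, so $h_{\omega^*}(v)>h_\omega(v)$. Every maximizer therefore has $r^*$ as its only admissible root below $U$, and $r^*$ is recovered from one known polynomial.

Comparing the answers for the four parts of $Z$ finishes the computation. The count satisfies $t_d\le2t_{d-1}+2(4t_{d-1}+1)$, so $t_d\le2(10^d-1)/9$. This proves the claim.

To apply it, use Eq. (12) and a vector $x\in\{0,1\}^n$ selecting the vertex direction

$$s_i=x_i\Delta\theta_i^+-(1-x_i)\Delta\theta_i^-,$$

where $\Delta\theta_i^\pm$ are the expected deviations. The $s_i$ are factors, and so are the $\lambda_j$ by Eq. (13). Hence the $d+1$ coefficients of $h(\delta)=g_\lambda(\delta s)$ are factors, with blocks of polynomial size for fixed $d$.

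Equation (5) remains valid, and the separately convex function $g_\lambda$ attains its maximum over $T(\delta)$ at a vertex. Thus, for $\delta\ge0$, we have $\delta>F$ exactly when one of these finitely many polynomials is positive at $\delta$.

As in the first paragraph of Appendix A, $F$ is therefore the least $r\ge0$ at which some $h$ vanishes and is positive immediately to the right. If there is no such $r$, then $F=\infty$. This is a fixed first-order condition on $r$ and the coefficients of $h$, and it forces $h$ to be nonzero. The claim completes the proof. ■
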